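# A Short Proof of the Bound for Shared Representations in Multi-Task Deep Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the approximation error bound of D'Eramo, Tateo, Bonarini, Restelli and Peters, which quantifies the benefit of sharing a representation among Reinforcement Learning tasks. The original proof cites Maurer's chain rule for Gaussian complexities, and so depends on the majorizing measure theorem and on generic chaining. We replace both with one inequality, $M\le\sqrt{\kappa M}$, for the exponential moment $M$ of a penalized maximum. This inequality follows from a nearest-point projection, a shift of a Gaussian vector, and Cauchy–Schwarz. The bound is recovered under its original assumptions, with explicit constants and a slightly smaller confidence term.

## 1 Introduction

In Multi-Task Reinforcement Learning (MTRL), one agent learns $T$ tasks together, usually through a network whose inner layers are common to all of them. D'Eramo et al. (2020) justify this design in two steps. Their Theorem 2 averages over the tasks a known error propagation bound for Approximate Value-Iteration (AVI). Their Theorem 3 bounds the regression error of an iteration with $n$ samples per task. In that bound, for well-behaved classes, the shared layers cost only $\mathcal O(1/\sqrt{nT})$. Both the benefit of sharing and the mathematical difficulty lie in Theorem 3, which we therefore treat as the main theorem.

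Its proof applies twice the chain rule of Maurer (2016), in the form given by Maurer et al. (2016). The chain rule is derived from the majorizing measure theorem of Talagrand (1987), followed by a generic chaining argument. Maurer asked for a proof that avoids majorizing measures. Recent papers have simplified the underlying theory by means of Bayesian estimation and mutual information (Zadik, 2026; Pathak & Zhivotovskiy, 2026b; Khribch & Chérief-Abdellatif, 2026). We show that these tools can be dropped as well. The paper makes two *contributions*.

1. We prove the chain rule from Gaussian concentration and one elementary comparison lemma. The proof of the lemma cites nothing beyond the inequalities of Jensen and Cauchy–Schwarz.
2. We deduce the main theorem with numerical constants, using a single application of the bounded differences inequality.

The complete proof is in Appendix A.2. Appendix A.1 proves the AVI bound by the standard argument, so that neither theorem rests on a specialized result.

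## 2 Preliminaries

Norms without a subscript are Euclidean, $g$ is a standard Gaussian vector, and $\sigma$ is a vector of independent uniform signs. For a nonempty $U\subseteq\mathbb R^d$ and $a\in U$, let
$$
G(U)=\mathbb E\sup_{y\in U}\langle g,y\rangle,\qquad \operatorname{Rad}(U)=\mathbb E\sup_{y\in U}\langle \sigma,y\rangle,\qquad D_a(U)=\sup_{y\in U}\|y-a\|.
$$
For a class $\mathcal C$ of maps into $\mathbb R^m$, write $\mathcal C(U)=\{\varphi(y):\varphi\in\mathcal C,\ y\in U\}$. Let $L(\mathcal C)$ be a common Lipschitz constant of its members, and let
$$
O(\mathcal C)=\sup_{y\ne y'}\ \mathbb E\sup_{\varphi\in\mathcal C}\frac{\langle g,\varphi(y)-\varphi(y')\rangle}{\|y-y'\|},
$$
where $y,y'$ range over the domain of the class. A bound containing an infinite quantity is read as $+\infty$. As in the source, suprema over hypothesis classes are assumed measurable, and minimizers and greedy policies are assumed to exist.

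We use four textbook facts. For (F1) and (F2), see Boucheron et al. (2013, Theorems 5.5 and 6.2). For (F3) and (F4), see Shalev-Shwartz & Ben-David (2014, Lemmas 26.2 and 26.9).

**(F1) Gaussian concentration.** If $u$ is $r$-Lipschitz, then $\mathbb Ee^{\lambda u(g)}\le\exp(\lambda\mathbb Eu(g)+\lambda^2r^2/2)$ for all $\lambda>0$.

**(F2) Bounded differences.** Let $\Phi$ be a function of $N$ independent variables that changes by at most $c$ when one variable is changed. Then $\Phi\le\mathbb E\Phi+c\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.

**(F3) Symmetrization.** Let $Z_1,\dots,Z_N$ be independent, let the functions $q_{\theta j}$ take values in $[0,1]$, and let $\Lambda$ be the set of the vectors $(q_{\theta j}(Z_j))_j$ as $\theta$ varies. Then
$$
\mathbb E\sup_\theta\sum_j\big(\mathbb Eq_{\theta j}(Z_j)-q_{\theta j}(Z_j)\big)\le2\,\mathbb E\operatorname{Rad}(\Lambda).
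$$
The usual proof swaps each $Z_j$ with an independent copy, and does not need identical laws.

**(F4) Contraction.** Applying a $1$-Lipschitz function to each coordinate of a set does not increase $\operatorname{Rad}$. The function may depend on the coordinate.

Writing $g_j=\sigma_j|g_j|$ and applying Jensen's inequality also gives $\operatorname{Rad}(U)\le\sqrt{\pi/2}\,G(U)$.

## 3 Theoretical analysis

We recall the learning problem, state the two bounds, and then isolate the lemmas that replace the majorizing measure theorem.

### 3.1 Multi-task representation learning

Each task is a probability measure $\mu_t$ on $\mathcal X\times\mathbb R$. The data are independent pairs $(X_{ti},Y_{ti})\sim\mu_t$, for $t\le T$ and $i\le n$. Put $\mathbf X_t=(X_{ti})_i$ and $\bar{\mathbf X}=(X_{ti})_{ti}$.

The classes $\mathcal W$, $\mathcal H$ and $\mathcal F$ consist of maps $\mathcal X\to\mathbb R^{d_1}$, $\mathbb R^{d_1}\to\mathbb R^{d_2}$ and $\mathbb R^{d_2}\to\mathbb R$ respectively, and the last two are Lipschitz. A hypothesis is a triple $\theta=(\mathbf w,h,\mathbf f)\in\mathcal W^T\times\mathcal H\times\mathcal F^T$, in which only $h$ is shared. The loss $\ell:\mathbb R\times\mathbb R\to[0,1]$ is $1$-Lipschitz in its first argument. Define
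$$
\ell_{ti}(\theta)=\ell\big(f_t(h(w_t(X_{ti}))),Y_{ti}\big),\qquad
\hat\varepsilon(\theta)=\frac1{nT}\sum_{ti}\ell_{ti}(\theta),\qquad
\varepsilon_{\rm avg}(\theta)=\mathbb E\hat\varepsilon(\theta).
$$
Let $\hat\theta$ minimize $\hat\varepsilon$, let $\theta^*$ minimize $\varepsilon_{\rm avg}$, and put $\varepsilon^*_{\rm avg}=\varepsilon_{\rm avg}(\theta^*)$.

The following conventions are implicit in the proof of D'Eramo et al. (2020). We write $\mathbf w(\bar{\mathbf X})=(w_t(X_{ti}))_{ti}$ and $P=\{\mathbf w(\bar{\mathbf X}):\mathbf w\in\mathcal W^T\}$. Functions act on arrays entry by entry, which preserves Lipschitz constants. The quantity $O(\mathcal H)$ refers to the action of $\mathcal H$ on arrays of $nT$ entries, and $O(\mathcal F)$ to the action of $\mathcal F$ on arrays of $n$ entries.

### 3.2 Multi-task Approximate Value Iteration bound

In this subsection, task $t$ is a Markov Decision Process with transition kernel $\mathcal P_t$, discount factor $\gamma_t\in(0,1)$, and rewards bounded in absolute value by $R_{\max,t}$. Its optimal Bellman operator, action-value function and policy are $\mathcal T_t^*$, $Q_t^*$ and $\pi_t^*$. Put
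$$
(\mathcal P_t^\pi Q)(s,a)=\int Q(s',\pi(s'))\,\mathcal P_t(ds'|s,a).
$$
Let $\rho$ and $\nu$ be state-action distributions, which may depend on the task. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Let $c(\eta)=\|d\eta/d\nu\|_\nu$, with $c(\eta)=\infty$ if $\eta$ has no density. For $0\le k<K$, the weights and concentrability coefficients of Farahmand (2011) are
$$
\begin{aligned}
\alpha_k(x)&=\frac{(1-x)x^{K-k-1}}{1-x^{K+1}},\\
B_{t,k}&=\sum_{m\ge0}\gamma_t^m\Big[c\big(\rho(\mathcal P_t^{\pi_K})^m(\mathcal P_t^{\pi_t^*})^{K-k}\big)+c\big(\rho(\mathcal P_t^{\pi_K})^m\mathcal P_t^{\pi_K}\cdots\mathcal P_t^{\pi_{k+1}}\big)\Big],\\
C_t(r)&=\Big(\frac{1-\gamma_t}2\Big)^2\sup_{\pi_1,\dots,\pi_K}\sum_{k<K}\alpha_k(\gamma_t)^{2(1-r)}B_{t,k}^2 .
\end{aligned}
$$

**Theorem 1** (Theorem 2 of D'Eramo et al., 2020). *Let $\gamma=\max_t\gamma_t$, $C_{\rm VI}(K;r)=\max_tC_t(r)$ and $R_{\max,\rm avg}=\frac1T\sum_tR_{\max,t}$. Let $Q_{t,0},\dots,Q_{t,K}$ be measurable and bounded by $R_{\max,t}/(1-\gamma)$, and in task $t$ let $\pi_K$ be greedy for $Q_{t,K}$. Put $\varepsilon_{{\rm avg},k}=\frac1T\sum_t\|Q_{t,k+1}-\mathcal T_t^*Q_{t,k}\|_\nu^2$. Then*
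$$
\frac1T\sum_t\|Q_t^*-Q_t^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Bigg[\inf_{r\in[0,1]}\Big(C_{\rm VI}(K;r)\sum_{k<K}\alpha_k(\gamma)^{2r}\varepsilon_{{\rm avg},k}\Big)^{1/2}+\frac{2\gamma^KR_{\max,\rm avg}}{1-\gamma}\Bigg].
$$

**Remarks.** We claim no new idea for this bound. The original proof replaces $\alpha_k(\gamma_t)$ with $\alpha_k(\gamma)$, but $\alpha_k$ need not be increasing: for $K=1$ we have $\alpha_0(x)=1/(1+x)$. Appendix A.1 shows that the prefactor absorbs the difference, so the statement is unaffected.

### 3.3 Multi-task approximation error bound

We now come to the main theorem.

**Theorem 2** (Theorem 3 of D'Eramo et al., 2020, with explicit constants). *Suppose that $0\in\mathcal H$ and that every $f\in\mathcal F$ vanishes at $0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
\varepsilon_{\rm avg}(\hat\theta)\le{}&L(\mathcal F)\left(c_1\frac{L(\mathcal H)\max_{t}G(\mathcal W(\mathbf X_t))}{n}+c_2\frac{\sup_{\mathbf w}\|\mathbf w(\bar{\mathbf X})\|\,O(\mathcal H)}{nT}+c_3\frac{\inf_{p\in P}G(\mathcal H(p))}{nT}\right)\\
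&+c_4\frac{\sup_{h,\mathbf w}\|h(\mathbf w(\bar{\mathbf X}))\|\,O(\mathcal F)}{n\sqrt T}+\sqrt{\frac{8\ln(1/\delta)}{nT}}+\varepsilon^*_{\rm avg},
\end{aligned}
$$
*where $(c_1,c_2,c_3,c_4)=\sqrt{2\pi}\,(1024,\,256,\,32,\,4)$.*

**Remarks.** The original statement has unspecified universal constants, and $\ln(3/\delta)$ in place of $\ln(1/\delta)$. It therefore follows from Theorem 2. We chose the constants to keep the arithmetic simple.

The difficulty of Theorem 2 is concentrated in the next lemma, a form of Talagrand's comparison inequality. It plays the role of Theorem 3 of Maurer (2016).

**Lemma 3.** *Let $U\subset\mathbb R^d$ be finite and let $\kappa\ge1$. Suppose that the real random variables $(\xi_y)_{y\in U}$ satisfy*
$$
\mathbb E\exp\big(\lambda(\xi_x-\xi_y)-\lambda^2\|x-y\|^2\big)\le\kappa\qquad\text{for all }x,y\in U\text{ and }\lambda>0. \tag{1}
$$
*Then, for every $a\in U$,*
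$$
\mathbb E\max_{y\in U}(\xi_y-\xi_a)\le32\,G(U)+D_a(U)\sqrt{24\ln\kappa}.
$$

Together with (F1), it gives Maurer's chain rule.

**Lemma 4.** *For every $U\subseteq\mathbb R^d$, every class $\mathcal C$ of maps $U\to\mathbb R^m$, and every $a\in U$,*
$$
G(\mathcal C(U))\le32\,L(\mathcal C)\,G(U)+4\,D_a(U)\,O(\mathcal C)+G(\mathcal C(a)).
$$

**Final remarks.** Both lemmas are proved in full in Appendix A.2. In Lemma 3 it is essential that $\kappa$ appears only with the radius $D_a(U)$. Absorbing $\kappa$ into the variance of the increments would produce the product $O(\mathcal C)G(U)$ in Lemma 4, which is too weak for Theorem 2.

### 3.4 Discussion

To compare $\xi_y$ with $\xi_a$, we pass through the point $b$ of $U$ nearest to a noisy copy of $y$. This has two costs. The squared distance from $b$ to $y$ is paid for by the decrease of a penalized Gaussian complexity, which always lies between $0$ and $G(U)$. Centering the noise at $a$ instead of $y$ costs a multiple of $\|y-a\|^2$. After this recentering, the law of $b$ no longer depends on $y$, so taking the maximum over $y$ requires no union bound.

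We build both costs into the maximum from the start. What remains after the step from $a$ to $b$ is then the same problem, with $b$ in place of $a$ and $2\lambda$ in place of $\lambda$. The worst exponential moment is therefore bounded in terms of its own square root. Unrolling this inequality would produce a random chain, but the chain never has to be constructed or summed.

In particular, the proof needs no nets, partitions, Sudakov minoration or Slepian inequality. It also needs no priors, posteriors, mutual information or minimax theorem.

## 4 Related works

The reduction of multi-task risk bounds to the chain rule, including the estimate $O(\mathcal F^T)\le\sqrt T\,O(\mathcal F)$, is due to Maurer (2016) and Maurer et al. (2016). D'Eramo et al. (2020) extend it to three layers. We keep this reduction, as well as Maurer's choice of process and his use of Gaussian concentration in Lemma 4. The argument for Theorem 1 is that of Munos (2007) and Farahmand (2011). Our contribution is the proof of Lemma 3.

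One way to shorten the original proof is to insert a newer proof of the majorizing measure theorem. Van Handel (2018) uses interpolation and a contraction principle, and Liu (2025) lifts the problem to stationary processes. Zadik (2026) and Pathak & Zhivotovskiy (2026b) pass from the Gaussian complexity to an integrated Bayes risk, then to Liu's rate-distortion integral, and then by duality to a chaining functional. After any of these, Maurer's chaining argument is still required. The short proof of convex-order comparison by Song & Talagrand (2026) takes Talagrand's comparison inequality as an input.

The closest work is that of Khribch & Chérief-Abdellatif (2026), who prove subgaussian comparison without a chaining functional. They couple the posteriors at all noise levels through a Brownian motion, control the increments by mutual information, and bound the information by the Bayes risk. They then bound the integrated risk by an optimal transport identity. For centered processes with subgaussian increments they obtain the constant $2e$, which is better than ours. Lemma 3 uses none of these tools, and it covers the uncentered processes, with the factor $\kappa$, that the chain rule requires. They also mention a 2026 note of Zhivotovskiy that proves convex-order comparison through projection integrals and testing. We know that note only from their description, and cannot compare it with our proof.

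Several ingredients of our proof are borrowed. Inequality (4) below is a one-step version of the identity between Gaussian complexity and integrated least squares risk (Pathak & Zhivotovskiy, 2026a, Theorem 2.2; Zadik, 2026, Proposition 2.3). Paying for distances with the decrease of a penalized functional is the idea behind van Handel's interpolation method. Inequality (5) is the Gaussian case of the Donsker–Varadhan inequality. Audibert & Bousquet (2007) combined such changes of measure with chaining, and Pathak & Zhivotovskiy (2026b) identified the quadratic cost of a shift as the relevant property of the noise. To our knowledge, closing these estimates into one self-bounding inequality is new.

## 5 Conclusion

We have proved the multi-task approximation error bound of D'Eramo et al. (2020) from four textbook facts and one elementary lemma. The lemma takes the place of both the majorizing measure theorem and generic chaining. It also yields Maurer's chain rule with the constants $32$ and $4$, so other bounds built on that rule inherit the same simplification.

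## A Proofs

### A.1 Approximate Value-Iteration bound

This subsection is not used in the proof of the main theorem.

**Proof of Theorem 1.** Fix a task $t$, and omit its index from functions, policies and kernels. Let $\pi_k$ be greedy for $Q_k$, and put $\Delta_k=Q^*-Q_k$ and $e_k=\mathcal T^*Q_k-Q_{k+1}$. Since $\pi_k$ is greedy for $Q_k$ and $\pi^*$ is greedy for $Q^*$, the Bellman equations give
$$
\gamma_t\mathcal P^{\pi_k}\Delta_k+e_k\le\Delta_{k+1}\le\gamma_t\mathcal P^{\pi^*}\Delta_k+e_k,
$$
$$
(I-\gamma_t\mathcal P^{\pi_K})(Q^*-Q^{\pi_K})\le\gamma_t(\mathcal P^{\pi^*}-\mathcal P^{\pi_K})\Delta_K .
$$
Iterate the first line and insert it in the second. Then apply the positive operator $\sum_m(\gamma_t\mathcal P^{\pi_K})^m$ and use $|\Delta_0|\le2R_{\max,t}/(1-\gamma)$. With $\beta=2\gamma/(1-\gamma)^2$, we get
$$
0\le Q^*-Q^{\pi_K}\le\sum_{k<K}\gamma_t^{K-k}\sum_{m\ge0}(\gamma_t\mathcal P^{\pi_K})^m\big[(\mathcal P^{\pi^*})^{K-k}+\mathcal P^{\pi_K}\cdots\mathcal P^{\pi_{k+1}}\big]|e_k|+2\beta\gamma^KR_{\max,t}.
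$$
Integrating against $\rho$ and using $\int|e_k|\,d\eta\le c(\eta)\|e_k\|_\nu$ gives
$$
\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\sum_{k<K}\gamma_t^{K-k}B_{t,k}\|e_k\|_\nu+2\beta\gamma^KR_{\max,t}. \tag{2}
$$
Fix $r\in[0,1]$. Since $\alpha_k(x)\ge(1-x)x^{K-k-1}$ and $\gamma\ge\gamma_t$,
$$
\beta\,\frac{1-\gamma_t}2\,\alpha_k(\gamma_t)^{1-r}\alpha_k(\gamma)^r\ge\Big(\frac{1-\gamma_t}{1-\gamma}\Big)^{2-r}\gamma_t^{K-k}\ge\gamma_t^{K-k}.
$$
By Cauchy–Schwarz, the sum in (2) is therefore at most $\beta\big(C_{\rm VI}(K;r)\sum_k\alpha_k(\gamma)^{2r}\|e_k\|_\nu^2\big)^{1/2}$. Average over $t$, use the concavity of the square root, and take the infimum over $r$. The claim follows because $1\le1/(1-\gamma)$. ∎

### A.2 Approximation bounds

**Proof of Lemma 3.** Let $g$ be independent of $\xi$, and let $\mathbb E_g$ denote expectation over $g$ alone. For $\lambda>0$ and $y,a\in U$, define
$$
\begin{aligned}
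\psi_\lambda(y)&=\mathbb E_g\max_{x\in U}\Big\{\langle g,x-y\rangle-\frac\lambda2\|x-y\|^2\Big\},\\
V_\lambda(a)&=\max_{y\in U}\Big\{\xi_y-\xi_a-6\lambda\|y-a\|^2-32\psi_\lambda(y)\Big\},\\
M&=\sup_{\lambda>0,\ a\in U}\mathbb Ee^{\lambda V_\lambda(a)}.
\end{aligned}
$$
Taking $x=y$ shows $\psi_\lambda\ge0$, and dropping the penalty shows $\psi_\lambda\le G(U)$. Bounding the maximum in $e^{\lambda V_\lambda(a)}$ by a sum and using (1) gives $M\le|U|\kappa<\infty$. We will prove that
$$
M\le\sqrt{\kappa M}. \tag{3}
$$
Then $M\le\kappa$, so $\mathbb EV_\lambda(a)\le(\ln\kappa)/\lambda$ by Jensen's inequality. Hence
$$
\mathbb E\max_{y\in U}(\xi_y-\xi_a)\le32\,G(U)+6\lambda D_a(U)^2+\frac{\ln\kappa}\lambda,
$$
and taking the infimum over $\lambda$ proves the lemma.

To prove (3), fix $\lambda$ and $a$, and put
$$
\Gamma(x)=\big(\xi_x-\xi_a-2\lambda\|x-a\|^2\big)+V_{2\lambda}(x),\qquad x\in U.
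$$
Let $\Pi(z)$ be the point of $U$ nearest to $z$, with ties broken in a fixed order.

*Projection.* Fix $y\in U$ and let $b=\Pi(y+g/(2\lambda))$. Completing the square shows that $b$ attains the maximum in the definition of $\psi_{2\lambda}(y)$. Using $b$ as a candidate in $\psi_\lambda(y)$ gives
$$
\psi_\lambda(y)\ge\psi_{2\lambda}(y)+\frac\lambda2\,\mathbb E_g\|b-y\|^2. \tag{4}
$$
Next use $y$ as a candidate in $V_{2\lambda}(b)$, together with $\|b-a\|^2\le2\|y-a\|^2+2\|b-y\|^2$:
$$
\begin{aligned}
\mathbb E_g\Gamma(b)&\ge\xi_y-\xi_a-4\lambda\|y-a\|^2-16\lambda\,\mathbb E_g\|b-y\|^2-32\psi_{2\lambda}(y)\\
&\ge\xi_y-\xi_a-4\lambda\|y-a\|^2-32\psi_\lambda(y),
\end{aligned}
$$
where the second inequality is (4).

*Shift.* For a bounded measurable $u$ and $v\in\mathbb R^d$, a change of variables and Jensen's inequality give
$$
\ln\mathbb E_ge^{u(g)}=\ln\mathbb E_ge^{u(g+v)-\langle g,v\rangle-\|v\|^2/2}\ge\mathbb E_gu(g+v)-\frac{\|v\|^2}2. \tag{5}
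$$
With $\xi$ fixed, take $u(g)=\lambda\Gamma(\Pi(a+g/(2\lambda)))$ and $v=2\lambda(y-a)$. Then $u(g+v)=\lambda\Gamma(b)$ and $\|v\|^2/2=2\lambda^2\|y-a\|^2$, so
$$
\ln\mathbb E_ge^{u(g)}\ge\lambda\big(\xi_y-\xi_a-6\lambda\|y-a\|^2-32\psi_\lambda(y)\big).
$$
The left side does not depend on $y$. Maximizing over $y$ gives $e^{\lambda V_\lambda(a)}\le\mathbb E_ge^{u(g)}$.

*Cauchy–Schwarz.* The point $\Pi(a+g/(2\lambda))$ is independent of $\xi$. Therefore
$$
\mathbb Ee^{\lambda V_\lambda(a)}\le\max_{x\in U}\mathbb Ee^{\lambda\Gamma(x)}
\le\max_{x\in U}\Big(\mathbb Ee^{2\lambda(\xi_x-\xi_a)-4\lambda^2\|x-a\|^2}\cdot\mathbb Ee^{2\lambda V_{2\lambda}(x)}\Big)^{1/2}\le\sqrt{\kappa M},
$$
where the last step uses (1) and the definition of $M$, both at $2\lambda$. Taking the supremum over $\lambda$ and $a$ gives (3). ∎

**Proof of Lemma 4.** The set $\mathcal C(U)\subseteq\mathbb R^m$ has a countable dense subset. By monotone convergence, it suffices to treat finite $\mathcal C$ and finite $U$ containing $a$. Write $L=L(\mathcal C)$ and $O=O(\mathcal C)$. If $L=0$, then $\mathcal C(U)=\mathcal C(a)$ and there is nothing to prove.

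Otherwise put $\xi_y=L^{-1}\max_{\varphi\in\mathcal C}\langle g,\varphi(y)\rangle$. For $x,y\in U$ at distance $r$,
$$
\xi_x-\xi_y\le L^{-1}\max_{\varphi\in\mathcal C}\langle g,\varphi(x)-\varphi(y)\rangle .
$$
The right side is an $r$-Lipschitz function of $g$ with mean at most $rO/L$. By (F1),
$$
\ln\mathbb Ee^{\lambda(\xi_x-\xi_y)}\le\frac{\lambda rO}L+\frac{\lambda^2r^2}2\le\frac{O^2}{2L^2}+\lambda^2r^2 .
$$
Thus (1) holds with $\ln\kappa=O^2/(2L^2)$. Lemma 3, multiplied by $L$, gives
$$
G(\mathcal C(U))-G(\mathcal C(a))\le32\,L\,G(U)+\sqrt{12}\,D_a(U)\,O,
$$
and $\sqrt{12}\le4$. ∎

**Proof of Theorem 2.** Put $N=nT$, and let $\mathbf f\in\mathcal F^T$ act on arrays by $\mathbf f(y)=(f_t(y_{ti}))_{ti}$. The set of prediction vectors is $S=\mathcal F^T(\mathcal H(P))$. Let $\Lambda\subseteq[0,1]^N$ be the set of loss vectors $(\ell_{ti}(\theta))_{ti}$, and define
$$
\Phi=\sup_\theta\big(\varepsilon_{\rm avg}(\theta)-\hat\varepsilon(\theta)\big)+\big(\hat\varepsilon(\theta^*)-\varepsilon^*_{\rm avg}\big)-\frac2N\operatorname{Rad}(\Lambda).
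$$
The middle term has mean zero, so (F3) gives $\mathbb E\Phi\le0$. Changing one data pair changes the three terms by at most $1/N$, $1/N$ and $2/N$. By (F2), $\Phi\le\sqrt{8\ln(1/\delta)/N}$ with probability at least $1-\delta$.

We have $\hat\varepsilon(\hat\theta)\le\hat\varepsilon(\theta^*)$, and (F4) gives $\operatorname{Rad}(\Lambda)\le\operatorname{Rad}(S)\le\sqrt{\pi/2}\,G(S)$. On the same event, therefore,
$$
\varepsilon_{\rm avg}(\hat\theta)-\varepsilon^*_{\rm avg}\le\Phi+\frac2N\operatorname{Rad}(\Lambda)\le\sqrt{\frac{8\ln(1/\delta)}N}+\frac{\sqrt{2\pi}}N\,G(S). \tag{6}
$$

It remains to bound $G(S)$. Every $\mathbf f$ is $L(\mathcal F)$-Lipschitz. The $f_t$ are chosen separately, so for arrays $y,y'$ with rows $y_t,y_t'$,
$$
\mathbb E\sup_{\mathbf f}\langle g,\mathbf f(y)-\mathbf f(y')\rangle\le O(\mathcal F)\sum_t\|y_t-y'_t\|\le\sqrt T\,O(\mathcal F)\,\|y-y'\|.
$$
Hence $O(\mathcal F^T)\le\sqrt T\,O(\mathcal F)$. By assumption, $0\in\mathcal H(P)$ and $\mathcal F^T(0)=\{0\}$. Lemma 4 with $a=0$ gives
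$$
G(S)\le32\,L(\mathcal F)\,G(\mathcal H(P))+4\sqrt T\,O(\mathcal F)\sup_{h,\mathbf w}\|h(\mathbf w(\bar{\mathbf X}))\|. \tag{7}
$$

The $w_t$ are also chosen separately, so $G(P)=\sum_tG(\mathcal W(\mathbf X_t))$. For every $p\in P$ we have $D_p(P)\le2\sup_{\mathbf w}\|\mathbf w(\bar{\mathbf X})\|$, and Lemma 4 with $a=p$ gives
$$
G(\mathcal H(P))\le32\,L(\mathcal H)\,T\max_tG(\mathcal W(\mathbf X_t))+8\,O(\mathcal H)\sup_{\mathbf w}\|\mathbf w(\bar{\mathbf X})\|+G(\mathcal H(p)). \tag{8}
$$
Take the infimum over $p$ in (8), substitute it into (7), and substitute the result into (6). This is the stated bound, with $(c_1,c_2,c_3,c_4)=\sqrt{2\pi}\,(32\cdot32,\ 32\cdot8,\ 32,\ 4)$. ∎
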